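# A Scalar Derivation of the Transient Model for Adaptive Filters With Error Nonlinearities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Al-Naffouri and Sayed showed that the mean-square behavior of an adaptive filter with an error nonlinearity obeys a time-invariant state-space recursion. Their theorem assumes mutually independent iid regressors and noise, jointly Gaussian a priori errors, and regressor norms that are uncorrelated with the squared nonlinearity. This paper gives a short proof under the same assumptions. We square one scalar equation along each eigenvector of the input covariance and add the results. No energy relation is derived, and neither Price's theorem nor the Cayley–Hamilton theorem is invoked.**

***Index Terms*—Adaptive filter, error nonlinearity, learning curve, state-space model, transient analysis.**

## I. INTRODUCTION

This paper concerns the main result of Al-Naffouri and Sayed [1, Th. 2], which describes the learning curve of a nonlinear adaptive filter of length $M$ by an $M$-dimensional recursion. Its scope is wide: the nonlinearity is arbitrary, and the regressors are not assumed to be white or Gaussian. We begin by recalling how results of this kind have been derived.

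a) *Energy conservation* ([1]; see [2] for a survey). The original proof relates the weighted energies of the a priori and a posteriori errors, and then eliminates the latter. Price's theorem [3] gives a variance relation with a free weighting matrix. This relation is written for successive powers of the input covariance, and the Cayley–Hamilton theorem closes the resulting chain of equations.

b) *Starting from the averaged relation* (e.g., [4, Sec. IV]). One can omit the a posteriori errors and begin with the expanded weighted norm. This is the shortest route to the state-space model that we know in the literature. It retains Price's theorem, the matrix-weighted relation, and the Cayley–Hamilton closure.

c) *Eigenvector coordinates* (e.g., [5]–[8]). Diagonalizing the input covariance is classical for LMS [5], [6]. Closest to our calculation are the second-moment analysis of the sign algorithm with Gaussian data in [7] and the per-eigenvalue differential equations of [8]. The latter describe stochastic gradient descent on Gaussian data in a high-dimensional limit.

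### A. Approach of This Paper

We show that the coordinates of c) reach the general theorem of a) directly. Along one eigenvector, the cross term in the squared update is itself a weighted a priori error, so a single projection evaluates it. The result involves no higher-order weighted norm, and there is no chain to close. Table I compares the arguments.

**TABLE I. Steps Leading to the State-Space Model**

| Step | In [1] | In [4] | Here |
|---|---|---|---|
| Starting point | Energy relation | Expanded weighted norm | Square of a scalar |
| Cross term | Price's theorem, quoted | Price's theorem, quoted | Projection, carried out |
| Relation for a general matrix weight | Needed | Needed | Not needed |
| Closure | Cayley–Hamilton | Cayley–Hamilton | Automatic in an eigenbasis |

We rely on two textbook facts: a real symmetric matrix has an orthonormal eigenbasis, and uncorrelated jointly Gaussian variables are independent. The individual devices are not new. The projection is the usual argument for Bussgang's identity [9], and the eigenvectors of a companion matrix are classical [10]. The contribution is to combine them into a shorter proof with no added hypothesis. The paper is organized as follows.

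1) Section II states the model and the assumptions of [1].
2) Sections III-A and III-B contain the entire proof of the main result, stated as Theorem 1.
3) Sections III-C and IV are supplements, on which the proof does not depend. They recover the other two theorems of [1] and apply the scalar recursion to the least-mean fourth (LMF) model with Gaussian noise.

### B. Notation

As in [1], the data are real, the regressor $\mathbf u_i$ is a row vector, and all other vectors are columns. We write $\|\mathbf w\|_\Sigma^2=\mathbf w^T\Sigma\mathbf w$ and $\|\mathbf u_i\|_\Sigma^2=\mathbf u_i\Sigma\mathbf u_i^T$. Gaussian distributions may be degenerate.

## II. THE FILTER AND THE DATA MODEL

The measurements are $d(i)=\mathbf u_i\mathbf w^o+v(i)$, where $\mathbf w^o\in\mathbb R^M$ is unknown. Given a step size $\mu>0$ and a Borel function $f$, the filter is

$$
\mathbf w_{i+1}=\mathbf w_i+\mu\mathbf u_i^Tf[e(i)],\qquad e(i)=d(i)-\mathbf u_i\mathbf w_i. \tag{1}
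$$

The initial vector is deterministic or independent of the data. The second moments of $\mathbf u_i$, $\mathbf w_i$, and $f[e(i)]$, which appear in the statements, are taken to be finite.

### A. Error Quantities

Define

$$
\tilde{\mathbf w}_i=\mathbf w^o-\mathbf w_i,\qquad
e_a^\Sigma(i)=\mathbf u_i\Sigma\tilde{\mathbf w}_i,\qquad
e_a(i)=\mathbf u_i\tilde{\mathbf w}_i,\qquad
\zeta(i)=E[e_a^2(i)].
$$

Then (1) reads

$$
\tilde{\mathbf w}_{i+1}=\tilde{\mathbf w}_i-\mu\mathbf u_i^Tf[e(i)],\qquad e(i)=e_a(i)+v(i). \tag{2}
$$

### B. Assumptions

We keep the labels of [1].

**AN:** The $v(i)$ are iid, and they are independent of the regressor sequence.

**AI:** The $\mathbf u_i$ are iid, with $R=E[\mathbf u_i^T\mathbf u_i]$.

**AG:** For each $i$ and each weight $\Sigma$, the pair $(e_a(i),e_a^\Sigma(i))$ is zero-mean Gaussian.

**AU:** For each $i$ and each weight $\Sigma$, the variables $\|\mathbf u_i\|_\Sigma^2$ and $f^2[e(i)]$ are uncorrelated.

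A weight is a constant symmetric matrix. Restricting AG and AU to positive definite weights changes nothing: apply them to $\Sigma+tI$ with $t$ large and subtract the contribution of $tI$. The zero mean in AG is implicit in [1]. It is automatic under AN and AI when the regressors have zero mean, as they do there.

For $a\sim\mathcal N(0,s)$ independent of $v(0)$, set

$$
h_G(s)=\frac{E\big[a\,f[a+v(0)]\big]}{s},\qquad h_U(s)=E\big[f^2[a+v(0)]\big],
$$

where $h_G(0)$ may be given any finite value. By AN, $v(i)$ is independent of $(\mathbf u_i,\tilde{\mathbf w}_i)$. Hence, under AG,

$$
E\big[e_a(i)f[e(i)]\big]=\zeta(i)\,h_G,\qquad E\big[f^2[e(i)]\big]=h_U. \tag{3}
$$

Here and below, $h_G$ and $h_U$ are evaluated at $\zeta(i)$ unless another argument is shown.

## III. TRANSIENT BEHAVIOR OF THE WEIGHT ERROR

### A. Evolution Along One Eigenvector

Fix $i$, and abbreviate $e_a=e_a(i)$ and $f=f[e(i)]$. Let $\mathbf q$ be a unit vector with $R\mathbf q=\lambda\mathbf q$, and put

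$$
x=\mathbf q^T\tilde{\mathbf w}_i,\qquad y=\mathbf u_i\mathbf q.
$$

By (2), one iteration replaces $x$ with $x-\mu yf$. Since $\mathbf u_i$ is independent of $\tilde{\mathbf w}_i$,

$$
E[y^2]=\lambda,\qquad E[xy\,e_a]=E[x\,\mathbf q^TR\tilde{\mathbf w}_i]=\lambda E[x^2]. \tag{4}
$$

For the weight $\Sigma=\mathbf q\mathbf q^T$ we have $xy=e_a^\Sigma(i)$ and $y^2=\|\mathbf u_i\|_\Sigma^2$. Thus AG applies to $xy$, and AU applies to $y^2$.

Project $xy$ onto $e_a$, that is, write $xy=c\,e_a+z$ with $c$ constant and $E[ze_a]=0$. (Take $c=0$ if $\zeta(i)=0$.) The zero-mean variables $z$ and $e_a$ are jointly Gaussian and uncorrelated, hence independent, and $v(i)$ is independent of the pair. Therefore $z$ is independent of $f$, and $E[zf]=0$. By (3),

$$
E[xyf]=c\,E[e_af]=c\,\zeta(i)h_G=h_G\,E[xy\,e_a]. \tag{5}
$$

Expanding the square and using (4), (5), and AU, we get

$$
E[(x-\mu yf)^2]=(1-2\mu h_G\lambda)\,E[x^2]+\mu^2h_U\lambda. \tag{6}
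$$

### B. Summing Over the Eigenvectors

Let $\mathbf q_1,\dots,\mathbf q_M$ be an orthonormal eigenbasis of $R$, with eigenvalues $\lambda_j$. In terms of $\kappa_j(i)=E[(\mathbf q_j^T\tilde{\mathbf w}_i)^2]$, equation (6) is

$$
\kappa_j(i+1)=(1-2\mu h_G\lambda_j)\,\kappa_j(i)+\mu^2h_U\lambda_j. \tag{7}
$$

It remains to express (7) in the variables of [1], which are

$$
\mathcal W_i=\begin{bmatrix}E\|\tilde{\mathbf w}_i\|^2\\ E\|\tilde{\mathbf w}_i\|_R^2\\ \vdots\\ E\|\tilde{\mathbf w}_i\|_{R^{M-1}}^2\end{bmatrix},\qquad
\mathcal Y=h_U\begin{bmatrix}E\|\mathbf u_i\|^2\\ E\|\mathbf u_i\|_R^2\\ \vdots\\ E\|\mathbf u_i\|_{R^{M-1}}^2\end{bmatrix}, \tag{8}
$$

$$
\mathcal A=I-2\mu h_G\begin{bmatrix}0&1&&\\ \vdots&&\ddots&\\ 0&&&1\\ -p_0&-p_1&\cdots&-p_{M-1}\end{bmatrix}, \tag{9}
$$

where $p(t)=\det(tI-R)=t^M+\sum_{k=0}^{M-1}p_kt^k$. With $\mathbf g_j=[1,\lambda_j,\dots,\lambda_j^{M-1}]^T$, we have

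$$
\mathcal W_i=\sum_j\kappa_j(i)\,\mathbf g_j,\qquad
\mathcal Y=h_U\sum_j\lambda_j\mathbf g_j,\qquad
\mathcal A\mathbf g_j=(1-2\mu h_G\lambda_j)\,\mathbf g_j.
$$

The first two identities follow from $R^k=\sum_j\lambda_j^k\mathbf q_j\mathbf q_j^T$. In the third, the first $M-1$ rows are immediate, and the last follows from $p(\lambda_j)=0$. Multiplying (7) by $\mathbf g_j$ and summing over $j$ completes the proof of the main result.

**Theorem 1 (State-Space Model, [1, Th. 2]):** *Suppose that the filter (1) satisfies AN, AI, AG, and AU. Then, for every $i\ge0$,*

$$
\boxed{\ \mathcal W_{i+1}=\mathcal A\,\mathcal W_i+\mu^2\mathcal Y\ } \tag{10}
$$

*with $\mathcal W_i$, $\mathcal Y$, and $\mathcal A$ given by (8) and (9).* ∎

*Remarks:*

1) By independence, $\zeta(i)=E\|\tilde{\mathbf w}_i\|_R^2=\sum_j\lambda_j\kappa_j(i)$. This is the second entry of $\mathcal W_i$, or $R\mathcal W_i$ if $M=1$. Hence $\mathcal A$ and $\mathcal Y$ are fixed functions of the state, and (10) is closed and time invariant. Its first entry is the mean-square deviation.

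2) The proof allows $R$ to be singular or to have repeated eigenvalues. It requires no continuity or symmetry of $f$, and no density for the noise.

### C. General Weights and Dependent Regressors

The argument for (5) did not use AI, and it applies unchanged with any $e_a^\Sigma(i)$ in place of $xy$. From (2),

$$
\|\tilde{\mathbf w}_{i+1}\|_\Sigma^2=\|\tilde{\mathbf w}_i\|_\Sigma^2-2\mu\,e_a^\Sigma(i)f+\mu^2\|\mathbf u_i\|_\Sigma^2f^2.
$$

Taking expectations gives the following statement.

**Theorem 2 (Weighted Variance, [1, Th. 1]):** *Suppose that AN holds, and that AG and AU hold for a given weight $\Sigma$. Then*

$$
E\|\tilde{\mathbf w}_{i+1}\|_\Sigma^2=E\|\tilde{\mathbf w}_i\|_\Sigma^2-2\mu h_G\,E[e_a^\Sigma(i)e_a(i)]+\mu^2h_U\,E\|\mathbf u_i\|_\Sigma^2, \tag{11}
$$

*where $e_a^\Sigma(i)e_a(i)=\|\tilde{\mathbf w}_i\|^2_{\Sigma\mathbf u_i^T\mathbf u_i}$.* ∎

*Remark:* Although [1] states AG for all weights, its proof of (10) uses AG and AU only for $I,R,\dots,R^{M-1}$. Our argument also covers that case. Relation (11) is linear in $\Sigma$, so it then holds for every polynomial in $R$ of degree below $M$. By interpolation, these polynomials include the orthogonal projector onto each eigenspace. Under AI, (11) for that projector is the sum of (7) over the eigenspace. Section III-B needs only these sums, since equal eigenvalues have equal vectors $\mathbf g_j$.

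## IV. STEADY-STATE CONSEQUENCES

### A. Limiting Errors

If $E\|\tilde{\mathbf w}_i\|_\Sigma^2$ converges, its increments tend to zero. Letting $i\to\infty$ in (11) then gives the next result. We make explicit the conditions on $h_G$ and $h_U$ that this passage to the limit also requires in [1].

**Theorem 3 (Steady State, [1, Th. 3]):** *In the setting of Theorem 2, let $E[\mathbf u_i^T\mathbf u_i]=R$ for all $i$. Suppose that $E\|\tilde{\mathbf w}_i\|_\Sigma^2$ has a finite limit, that $\zeta(i)\to\zeta<\infty$, and that $h_G$ and $h_U$ are continuous at $\zeta$ with $h_G(\zeta)\ne0$. Then*

$$
\lim_{i\to\infty}E[e_a^\Sigma(i)e_a(i)]=\frac\mu2\operatorname{Tr}(\Sigma R)\,\frac{h_U(\zeta)}{h_G(\zeta)}. \tag{12}
$$

*For $\Sigma=I$, the left-hand side is $\zeta$.* ∎

### B. The Two Roots for the LMF Algorithm

Let $f[e]=e^3$ and $v(i)\sim\mathcal N(0,\sigma^2)$, so that $h_G(s)=3(s+\sigma^2)$ and $h_U(s)=15(s+\sigma^2)^3$. For $\Sigma=I$, (12) is a quadratic equation in $\zeta$, whose smaller root is selected in [1] on the basis of simulations. Recursion (7) gives a reason for this choice. (See [11] for an earlier mean-square stability analysis of LMF.)

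Assume $R\succ0$ and $0<10\mu\tau\sigma^2<1$, where $\tau=\operatorname{Tr}R$. Recursion (7) iterates the map

$$
\kappa_j\mapsto\kappa_j-6\mu(s+\sigma^2)\lambda_j\Big[\kappa_j-\tfrac52\mu(s+\sigma^2)^2\Big],\qquad s=\sum_k\lambda_k\kappa_k.
$$

A nonnegative point is an equilibrium exactly when every bracket vanishes. There are two such points, and $\beta=5\mu\tau(s+\sigma^2)$ takes the values $1\pm\sqrt{1-10\mu\tau\sigma^2}$ at them. The Jacobian at either point is the symmetric matrix

$$
J=I-\frac{6\beta}{5\tau}B,\qquad B=\Lambda-\frac\beta\tau\,\boldsymbol\lambda\boldsymbol\lambda^T,
$$

where $\boldsymbol\lambda=[\lambda_1,\dots,\lambda_M]^T$ and $\Lambda=\operatorname{diag}(\boldsymbol\lambda)$.

If $\beta>1$, the all-ones vector satisfies $\mathbf 1^TB\mathbf 1=\tau(1-\beta)<0$, so $J$ has an eigenvalue above one. If $\beta<1$, the Cauchy–Schwarz inequality $\boldsymbol\lambda\boldsymbol\lambda^T\preceq\tau\Lambda$ gives $0\prec(1-\beta)\Lambda\preceq B\preceq\tau I$. All eigenvalues of $J$ then lie in $(-1/5,1)$.

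**Corollary 1 (LMF Equilibria):** *Consider the deterministic recursion (7) for LMF with $\mathcal N(0,\sigma^2)$ noise, $R\succ0$, and $0<10\mu\sigma^2\operatorname{Tr}R<1$. The equilibrium with the smaller $\zeta$ is locally asymptotically stable, and the other is unstable.* ∎

## V. CONCLUDING REMARKS

The state-space model of [1] is the scalar identity (6), multiplied by powers of the eigenvalue and summed over an eigenbasis. Assumptions AG and AU remain hypotheses. They are proposed in [1] as approximations for long filters, and we have not examined their accuracy. In particular, Corollary 1 concerns the model and does not assert stability of the stochastic LMF iteration.
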